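\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\bF}{\overline F}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[Sharp Product-Scale Decorrelation Thresholds]
{Sharp Product-Scale Decorrelation Thresholds for Nested Complex Wishart Extremes}
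\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\Lambda_j$ be the largest squared singular value of the $M_j\times j$ corner of one complex Gaussian array, where $M_j$ is nondecreasing with bounded increments and $M_j/j$ has a positive limit. We determine when polynomially rare tail events for $\Lambda_n$ and $\Lambda_m$, with $m>n\to\infty$, have joint probability asymptotic to the product of their probabilities. This happens if and only if $m-n\gg n^{2/3}(\log n)^{e}$, where $e=1/3$ for two upper tails, $e=1/2$ for one tail of each kind, and $e=2/3$ for two lower tails. The previous result was an upper bound for tails of the same kind at separation $n^{2/3+\epsilon}$. More generally, we treat two submatrices whose sides and overlap have order $N$, and two tail events whose logarithmic costs both have order $L\to\infty$. In the three cases we allow $L=o(N)$, $L=O(N^{2/3})$ and $L=O(N^{1/2})$, respectively. We compute the crossover of the probability ratio at the critical scale and its leading correction above that scale, and we show that the ratio tends to zero or infinity below it. A Poisson approximation for counts on separated grids follows.
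\end{abstract}

\maketitle

\section{Introduction and main results}\label{sec:intro}

The largest eigenvalues of two nested Gaussian matrices of size about $N$ decorrelate when the sizes differ by much more than $N^{2/3}$. Rare events need more room, because a weak interaction can change a small probability by a large factor. This paper finds how much more room is needed in the complex Wishart model. The answer depends on the direction of the two deviations, and there are three different thresholds.

\subsection*{The model and the problem}
Fix an infinite array of independent standard complex Gaussian variables, normalized to have second absolute moment one. Let $X_1$ and $X_2$ be submatrices of shapes $p_1\times q_1$ and $p_2\times q_2$ that have $p_0$ rows and $q_0$ columns in common. Let $\Lambda(X)$ denote the largest eigenvalue of $XX^*$. For a tail event $H_1$ of $\Lambda(X_1)$ and a tail event $H_2$ of $\Lambda(X_2)$, we study
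\[
R(H_1,H_2)=\frac{\Prob(H_1\cap H_2)}{\Prob(H_1)\Prob(H_2)}.
\]
The main example is the nested path of \cite{Y1}. There $X^{(j)}$ is the $M_j\times j$ northwest corner, and
\begin{equation}\label{eq:path}
\lim_{j\to\infty} M_j/j\in(0,\infty),\qquad 0\leq M_{j+1}-M_j=O(1).
\end{equation}
We ask exactly when $R\to1$, and what $R$ does otherwise.

\subsection*{Rarity scale and Airy time}
To a shape $p\times q$ we attach
\[
\alpha=\sqrt{pq},\qquad \mu=(\sqrt p+\sqrt q)^2,\qquad
\sigma=\Bigl(\frac{\mu^2}{\alpha}\Bigr)^{1/3},\qquad
\nu=\sqrt{\frac\sigma\alpha}=\frac{\mu}{\sigma\alpha}=\frac{\sigma^2}{\mu}.
\]
Thus $\mu$ and $\sigma$ are the usual soft-edge center and scale. A subscript $i\in\{1,2\}$ refers to $X_i$. The upper and lower events of depth $s_i$ are
\[
E_i=\{\Lambda(X_i)\geq\mu_i+s_i\sigma_i\},\qquad
G_i=\{\Lambda(X_i)\leq\mu_i-s_i\sigma_i\}.
\]
If $p,q\asymp N$, $s\to\infty$ and $s=o(N^{2/3})$, then
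\begin{equation}\label{eq:marginals}
\log\Prob(\Lambda\geq\mu+s\sigma)\sim-\tfrac43s^{3/2},\qquad
\log\Prob(\Lambda\leq\mu-s\sigma)\sim-\tfrac1{12}s^3 .
\end{equation}
The first relation is \cite[Theorems 1.1 and 1.3]{BBBK1}. The second is proved there for $s$ up to a small power of $N$, and Lemma~\ref{lem:wall} gives the stated range. Accordingly, we say that an event has \emph{rarity of order $L$} if it is an upper event with $s\asymp L^{2/3}$ or a lower event with $s\asymp L^{1/3}$. Polynomially rare events correspond to $L=\log N$.

We measure the separation of the two matrices by
\begin{equation}\label{eq:tau}
\rho=\frac{p_0q_0}{\alpha_1\alpha_2},\qquad
\tau=\frac{1-\rho}{\sqrt{\rho\,\nu_1\nu_2}}.
\end{equation}
For nearby nested rectangles, $\tau$ is asymptotic to the Airy time of \cite{Y1}. On the path \eqref{eq:path} one has $\tau\asymp(m-n)n^{-2/3}$ for $n<m\leq4n$. If $M_j=j$ and $m\sim n$, then $\tau\sim(m-n)/(2n)^{2/3}$.

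\subsection*{Earlier work and method of proof}
The closest result is Yang's \cite[Theorem 1.1]{Y1}, which is the Gaussian input to the law of fractional logarithm in \cite{Y2}. It gives $R\leq1+o(1)$ on the path \eqref{eq:path} for two events of the same kind. It assumes marginals $N^{-\kappa+o(1)}$ with $\kappa<1/3$, levels in a short window $[N,(1+\eta_0)N]$, and separation at least $N^{2/3+\epsilon}$.

The scale $N^{2/3}$ goes back to Forrester and Nagao \cite{FN}. For GUE minors, Paquette and Zeitouni \cite[Propositions 2.1 and 2.2]{PZ} bound covariances of tail events at separation $N^{2/3}\exp((\log N)^{2/3})$, and \cite[Proposition 1.7]{BBBK2} couples a sparse subsequence with independent variables. For Wigner minors, \cite[Proposition 2.2]{BCEHK} gives $R\to1$ for polynomially rare events of the same kind at separations between $N^{2/3+\epsilon}$ and $N^{1-\epsilon}$.

Two results on the Airy$_2$ process anticipate parts of our answer. For fixed walls and $\tau\to\infty$, the covariance of the two events is asymptotic to $\tau^{-2}$ times the product of the one-point densities \cite{AvM,Wid}. Our formulas are consistent with this at large $\tau$. Ganguly and Hegde \cite{GH} find the two-point upper tail to first order in the exponent. The boundary $\tau=\sqrt{s_1}+\sqrt{s_2}$ below is their tangency condition, but that precision does not determine $R$.

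Our proof expands $R$ in multivariate Laguerre polynomials \cite{Con}. A Giambelli identity, of the type studied in \cite{BOS}, reduces the expansion to coefficients indexed by hooks. The argument of \cite{Y1} uses the norm of a resolvent at a lower wall and thereby loses a factor $\exp(Cs^{3/2})$. We avoid that loss through an exact recurrence in the hook coordinates. It comes from the ladder-operator method for truncated Laguerre weights \cite{BC}, and its coefficients are the Painlev\'e~V quantities of \cite{TW}. We estimate them with the first loop equation (see \cite{Joh}) and positivity. In the mixed case the hook sum oscillates, and we evaluate it by removing an explicit exponential from its generating function. Finally, the monotonicity in Royen's proof of the Gaussian correlation inequality \cite{Roy,LM} handles all subcritical separations.

\subsection*{Main results}
All parameters are sequences indexed by $N\to\infty$. Since the sequences are arbitrary, the conclusions are uniform once the implied constants are fixed.

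\begin{thm}[Three decorrelation thresholds]\label{thm:main}
Suppose that $p_0,q_0,p_1,q_1,p_2,q_2\asymp N$ and that both events have rarity of order $L$, where $L\to\infty$.
\begin{enumerate}
\item[(i)] \emph{Two upper tails.} Let $L=o(N)$. If $\liminf\tau/(\sqrt{s_1}+\sqrt{s_2})>1$, then
\[
R(E_1,E_2)-1\sim\frac{4\sqrt{s_1s_2}}{\tau^2-(\sqrt{s_1}+\sqrt{s_2})^2}.
\]
If $\limsup\tau/(\sqrt{s_1}+\sqrt{s_2})\leq1$, then $R(E_1,E_2)\to\infty$.
\item[(ii)] \emph{One tail of each kind.} Let $L=O(N^{2/3})$. If $\liminf\tau/L^{1/2}>0$, then
\[
\log R(E_1,G_2)\sim-\frac{\sqrt{s_1}\,s_2^2}{2\tau^2}.
\]
If $\tau=o(L^{1/2})$, then $R(E_1,G_2)\to0$.
\item[(iii)] \emph{Two lower tails.} Let $L=O(N^{1/2})$. If $\liminf\tau/L^{2/3}>0$, then
\[
\log R(G_1,G_2)\sim\frac{s_1^2s_2^2}{16\tau^2}.
\]
If $\tau=o(L^{2/3})$, then $R(G_1,G_2)\to\infty$.
\end{enumerate}
In particular, in each of these ranges of $L$, one has $R\to1$ if and only if $\tau/L^e\to\infty$, where $e=1/3$, $1/2$ and $2/3$, respectively.
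\end{thm}

Here $\tau=O(N^{1/3})$ always holds. The three ranges of $L$ end where the critical separation becomes comparable to the size of the matrices. On the nested path no window is needed.

\begin{cor}[Nested logarithmic walls]\label{cor:path}
Assume \eqref{eq:path} and fix any $a_+,a_->0$. Let $H_j^+$ be the upper event for $X^{(j)}$ of depth $a_+(\log j)^{2/3}+O(1)$, and let $H_j^-$ be the lower event of depth $a_-(\log j)^{1/3}+O(1)$, with deterministic shifts. Fix signs $\mathfrak s,\mathfrak t$. Put $e=1/3$ if both are $+$, $e=1/2$ if they differ, and $e=2/3$ if both are $-$. Then, for $m>n\to\infty$,
\[
R(H_n^{\mathfrak s},H_m^{\mathfrak t})\longrightarrow1
\quad\Longleftrightarrow\quad
\frac{m-n}{n^{2/3}(\log n)^e}\longrightarrow\infty .
\]
When this holds and $m\leq4n$, one has $\abs{R-1}\asymp n^{4/3}(\log n)^{2e}/(m-n)^2$.
\end{cor}

The half-integer normalization of \cite{Y1} changes the depths by $o(1)$, so it is included. Corollary~\ref{cor:poisson} deduces a Poisson approximation on grids. We do not treat real or non-Gaussian entries, and we do not determine the rate at which $R$ degenerates below the thresholds.

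Section~\ref{sec:exact} contains the exact formulas. Section~\ref{sec:asymptotics} estimates the hook coefficients and proves the main results. Appendix~\ref{app:ladder} derives the recurrence, and Appendix~\ref{app:sums} evaluates the oscillating sums.

\section{Two-level expansions and hook recurrences}\label{sec:exact}

\emph{Goal.} We express $R$ through quantities that each involve one matrix and one wall. \emph{Obstacle.} These quantities contain the inverse of a Gram matrix, which is nearly singular at a lower wall. \emph{Mechanism.} Integration by parts at the wall gives a closed recurrence for the entries that we need. \emph{Output.} We obtain a determinant formula for $R$, the recurrence, and an explicit model for its solution.

\subsection{Partition expansion and monotonicity}
We add a noise parameter $\theta\in(0,1]$ by replacing $X_1$ with $\sqrt\theta X_1+\sqrt{1-\theta}X_1'$. Here $X_1'$ is a standard Gaussian matrix independent of the array. The marginal laws do not depend on $\theta$, and $\theta=1$ is the original model.

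Royen's theorem, in the form proved in \cite{LM}, says the following. Multiply the cross-covariance of two centered jointly Gaussian vectors by $t\in[0,1]$. Then the probability that both lie in given symmetric boxes is nondecreasing in $t$. By intersecting slabs, this extends to closed symmetric convex sets such as operator-norm balls. Hence
\begin{equation}\label{eq:royen}
R(E_1,E_2),\quad -R(E_1,G_2),\quad R(G_1,G_2)\quad\text{are nondecreasing in }\theta .
\end{equation}

When discussing a single matrix we transpose it if necessary, so that $r=q-p\geq0$. Let $\pi_k$ be the orthonormal polynomials for $t^r\ee^{-t}\dd t$ on $(0,\infty)$, with positive leading coefficients. Put $\phi_k=t^{r/2}\ee^{-t/2}\pi_k$ and $\beta_k=\sqrt{k(k+r)}$, so that $\beta_p=\alpha$. The classical Laguerre relations are
\begin{equation}\label{eq:laguerre}
\begin{aligned}
t\phi_k&=\beta_{k+1}\phi_{k+1}+(2k+r+1)\phi_k+\beta_k\phi_{k-1},\\
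2t\phi_k'+\phi_k&=\beta_k\phi_{k-1}-\beta_{k+1}\phi_{k+1}.
\end{aligned}
\end{equation}
The eigenvalues $t_1,\dots,t_p$ of $XX^*$ have density $\det[\phi_{p-i}(t_j)]^2/p!$. The functions
\[
S_\lambda(X)=\frac{\det[\pi_{\lambda_i+p-i}(t_j)]}{\det[\pi_{p-i}(t_j)]},
\]
indexed by partitions with at most $p$ rows, are an orthonormal basis of the square-integrable functions of the spectrum. In particular, every spectral event $H$ of positive probability satisfies
\begin{equation}\label{eq:parseval}
\sum_{\lambda\neq\emptyset}\E[S_\lambda\mid H]^2=\frac1{\Prob(H)}-1 .
\end{equation}

\begin{prop}[Partition expansion]\label{prop:expansion}
Put
\[
\varrho(h)=\frac{\theta\,(p_0+h)(q_0+h)}{\sqrt{(p_1+h)(q_1+h)(p_2+h)(q_2+h)}},
\qquad \rho_\lambda=\prod_{(i,j)\in\lambda}\varrho(j-i).
\]
For arbitrary dimensions and spectral events $H_i$ of $X_i$ of positive probability,
\[
R(H_1,H_2)=\sum_\lambda\rho_\lambda\,\E[S_\lambda(X_1)\mid H_1]\,\E[S_\lambda(X_2)\mid H_2],
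\]
where $\lambda$ has at most $\min(p_0,q_0)$ rows.
\end{prop}

\begin{proof}
Write $[p]_\lambda=\prod_{(i,j)\in\lambda}(p+j-i)$. The leading coefficient of $\pi_k$ is $(k!(k+r)!)^{-1/2}$. Therefore $S_\lambda$ is a polynomial of degree $2\abs\lambda$ in the real coordinates of $X$, and its top-degree part is the Schur polynomial $s_\lambda(XX^*)$ divided by $\sqrt{[p]_\lambda[q]_\lambda}$.

Averaging a polynomial of smaller degree over left and right unitary multiplication gives a symmetric polynomial in the $t_j$ of degree less than $\abs\lambda$. This is a combination of basis elements indexed by smaller partitions. So $S_\lambda$ is orthogonal to every polynomial of smaller degree. It is therefore obtained from its top-degree part by replacing each monomial with the corresponding product of monic Hermite polynomials.

Averaging over the noise multiplies such a product by $\theta^{\abs\lambda}$. Integrating out a coordinate deletes the products in which it occurs. If $X_0$ is the common $p_0\times q_0$ block, it follows that, without noise,
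\[
\E[S_\lambda(X_i)\mid X_0]=\Bigl(\frac{[p_0]_\lambda[q_0]_\lambda}{[p_i]_\lambda[q_i]_\lambda}\Bigr)^{1/2}S_\lambda(X_0).
\]
The right side is zero if $\lambda$ has too many rows. Since $X_1$ and $X_2$ are independent given $X_0$, we get $\E S_\lambda(X_1)S_{\lambda'}(X_2)=\rho_\lambda\ind_{\{\lambda=\lambda'\}}$. Now expand the two indicators.
\end{proof}

From now on $\theta$ is bounded away from zero, $\rho=\varrho(0)=\ee^{-\delta}$, and $\tau$ is defined from this $\rho$ by \eqref{eq:tau}. When all six dimensions have order $N$,
\begin{equation}\label{eq:delta}
\delta=O(1),\qquad \tau=\frac{2\sinh(\delta/2)}{\sqrt{\nu_1\nu_2}}\asymp\delta N^{1/3},\qquad
\log\varrho(h)=-\delta\bigl(1+O(\abs h/N)\bigr)
\end{equation}
for complex $h=o(N)$. For the last relation, write $\log\frac{p_i+h}{p_0+h}=\int_{p_0}^{p_i}\frac{\dd u}{u+h}$, and do the same for $q_i$.

\subsection{Reduction to hooks}
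Fix a wall $x>0$. Put $F=\Prob(\Lambda\leq x)$, $\bF=1-F$, and $\ip{f_1}{f_2}=\int_0^xf_1f_2$, with associated norm $\norm\cdot$. Let $\mathcal P$ be the span of $\phi_0,\dots,\phi_{p-1}$, and let $\phi_0^*,\dots,\phi_{p-1}^*\in\mathcal P$ be the dual basis for this inner product. The \emph{hook coefficients} are
\[
y(a,b)=-\ip{\phi_{p+a}}{\phi^*_{p-1-b}},\qquad a\geq0,\quad 0\leq b<p .
\]
Throughout, $l=a+b+1$ denotes the size of the hook $(a|b)$.

Andr\'eief's identity gives $F=\det[\ip{\phi_i}{\phi_j}]_{i,j<p}$ and
\[
\E[S_\lambda\mid\Lambda\leq x]=\det[\ip{\phi_{\lambda_i+p-i}}{\phi^*_{p-j}}]_{i,j=1}^p .
\]
Let $\lambda=(a_1,\dots,a_k|b_1,\dots,b_k)$ in Frobenius coordinates. The rows with $i>k$ are unit vectors, and they occupy all columns except $j=b_1+1,\dots,b_k+1$. Expanding along them gives
\begin{equation}\label{eq:giambelli}
\E[S_\lambda\mid\Lambda\leq x]=(-1)^{\sum_j(b_j+1)}\det[y(a_i,b_j)]_{i,j=1}^k .
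\end{equation}

For walls $x_1,x_2$, put $\cS=R(\{\Lambda(X_1)\leq x_1\},\{\Lambda(X_2)\leq x_2\})-1$. With the walls that define the respective events,
\begin{equation}\label{eq:threeR}
R(G_1,G_2)=1+\cS,\quad
R(E_1,G_2)=1-\frac{F_1}{\bF_1}\cS,\quad
R(E_1,E_2)=1+\frac{F_1F_2}{\bF_1\bF_2}\cS .
\end{equation}

\begin{lem}[Hook determinant]\label{lem:det}
Let all six dimensions have order $N$, let $W=o(N)$ be a positive integer, and put $\mathsf m_i=[\rho_{(a|b)}^{1/2}y_i(a,b)]_{0\leq a,b\leq W}$. Then
\[
\cS=\det(I+\mathsf m_1\mathsf m_2^{\mathsf T})-1+O\bigl(\ee^{-\delta W/2}(F_1F_2)^{-1/2}\bigr).
\]
Suppose also that $\rho_{(a|b)}\leq\ee^{-(\delta_1+\delta_2)l}$ for $a,b\leq W$, and that
\[
Q:=\prod_{i=1}^2\Bigl(\sum_{a,b\leq W}\ee^{-2\delta_il}y_i(a,b)^2\Bigr)^{1/2}\leq1 .
\]
Then $\det(I+\mathsf m_1\mathsf m_2^{\mathsf T})-1=\sum_{a,b\leq W}\rho_{(a|b)}y_1(a,b)y_2(a,b)+O(Q^2)$.
\end{lem}

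\begin{proof}
Every factor of $\rho_\lambda$ is at most one. If a Frobenius coordinate exceeds $W$, then \eqref{eq:delta} gives $\rho_\lambda\leq\ee^{-\delta W/2}$. Cauchy--Schwarz and \eqref{eq:parseval} bound the contribution of these partitions.

Next, $\rho_\lambda=\prod_i\rho_{(a_i|b_i)}$, and $\rho_{(a|b)}=\prod_{h=-b}^a\varrho(h)$ is a function of $a$ times a function of $b$. By \eqref{eq:giambelli} and Cauchy--Binet, the remaining partitions sum to the determinant. The squares of the $k\times k$ minors of a matrix $\mathsf m$ sum to at most $\norm{\mathsf m}_\HS^{2k}/k!$. Hence the partitions of rank $k$ contribute at most $Q^k/k!$.
\end{proof}

\subsection{The recurrence and its model}
For $j\geq p$, let $\psi_j$ be $\phi_j$ minus its orthogonal projection onto $\mathcal P$ in $L^2(0,x)$. Put $\Psi=\psi_p$ and $\Phi=\phi^*_{p-1}$. Apart from the factor $t^{r/2}\ee^{-t/2}$, these are orthogonal polynomials on $(0,x)$ with positive leading coefficients. Thus $\Psi(x),\Phi(x)>0$. Define
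\begin{gather*}
g=x\,\partial_x\log F,\qquad \gamma=\frac g\alpha,\qquad \eta=\alpha\Phi(x)\Psi(x),\qquad \chi=1+\frac{x\eta}{g},\\
K_+=\alpha\norm\Phi^2\frac{\Psi(x)}{\Phi(x)},\qquad K_-=\alpha\norm\Psi^2\frac{\Phi(x)}{\Psi(x)} .
\end{gather*}
Rescaling the eigenvalue integral to $[0,1]^p$ gives $g=pq-\E[\sum t_i\mid\Lambda\leq x]$. Since $S_{(1)}=(\sum t_i-pq)/\alpha$,
\begin{equation}\label{eq:g}
0<g\leq\alpha^2,\qquad y(0,0)=\gamma .
\end{equation}
Finally, put
\begin{alignat*}{2}
A_a^+&=\psi_{p+a}(x)/\Psi(x),&\qquad B_a^+&=(a+1)\,y(a,0)/\gamma,\\
A_a^-&=\phi^*_{p-1-a}(x)/\Phi(x),&\qquad B_a^-&=(a+1)\,y(0,a)/\gamma .
\end{alignat*}
All four equal one at $a=0$.

\begin{prop}[Hook recurrence]\label{prop:recurrence}
One has
\begin{equation}\label{eq:cd}
(a+b+1)\,y(a,b)=\gamma\,(B_a^+A_b^-+A_a^+B_b^--A_a^+A_b^-).
\end{equation}
For $1\leq a<p$,
\begin{equation}\label{eq:rec}
\begin{aligned}
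\beta_{p\pm a}A_a^\pm&=(K_\pm\mp a)A^\pm_{a-1}-g\Bigl(\frac1\eta\pm\frac1a\Bigr)B^\pm_{a-1},\\
\beta_{p\pm a}(B_a^\pm-A_a^\pm)&=(K_\mp\mp a)B^\pm_{a-1}\pm a\chi A^\pm_{a-1}.
\end{aligned}
\end{equation}
The coefficients satisfy
\begin{equation}\label{eq:K}
\begin{gathered}
K_+K_-=\alpha^2-g-x\eta,\qquad K_++K_-=g/\eta+x-p-q,\\
K_--K_+=x\,\partial_x\log\eta .
\end{gathered}
\end{equation}
\end{prop}

The proof is in Appendix~\ref{app:ladder}. At a lower wall, \eqref{eq:rec} will be a perturbation of the \emph{model recurrence}
\begin{equation}\label{eq:model}
\mathring A_a^\pm=\mathring A_{a-1}^\pm\mp\frac\gamma a\mathring B^\pm_{a-1},\qquad
\mathring B_a^\pm=\mathring B^\pm_{a-1}+\mathring A_a^\pm,\qquad \mathring A_0^\pm=\mathring B_0^\pm=1 .
\end{equation}
Put $\mathcal H(z)=\exp(-\gamma z/(1-z))$. The generating functions of $\mathring A^\pm$ and $\mathring B^\pm$ are $\mathcal H(z)^{\pm1}/(1-z)$ and $\mathcal H(z)^{\pm1}/(1-z)^2$. Define $\mathring y$ from these sequences by \eqref{eq:cd}. Then
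\begin{align}
\sum_{a,b\geq0}l\,\mathring y(a,b)z_+^az_-^b&=\gamma\,\frac{\mathcal H(z_+)}{\mathcal H(z_-)}\,\frac{1-z_+z_-}{(1-z_+)^2(1-z_-)^2},\label{eq:gf1}\\
\sum_{a,b\geq0}\mathring y(a,b)z_+^az_-^b&=\frac{1-\mathcal H(z_+)/\mathcal H(z_-)}{z_+-z_-}.\label{eq:gf2}
\end{align}
To check \eqref{eq:gf2}, apply $1+z_+\partial_{z_+}+z_-\partial_{z_-}$ and compare with \eqref{eq:gf1}.

Formula \eqref{eq:gf2} is the generating function of hook Schur functions \cite[I.3, Examples 9 and 14]{Mac}. It says that $(-1)^{b+1}\mathring y(a,b)=s_{(a|b)}$ in the specialization whose $k$th power sum is $-k\gamma$. Put $\mathring{\mathsf m}_i=[\rho^{l/2}\mathring y_i(a,b)]_{a,b\geq0}$. When both matrices are Hilbert--Schmidt, the Giambelli and Cauchy identities give
\begin{equation}\label{eq:cauchy}
\det(I+\mathring{\mathsf m}_1\mathring{\mathsf m}_2^{\mathsf T})
=\exp\Bigl(\gamma_1\gamma_2\sum_{k\geq1}k\rho^k\Bigr)=\exp\frac{\gamma_1\gamma_2\rho}{(1-\rho)^2}.
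\end{equation}

\section{Hook asymptotics and two-level tails}\label{sec:asymptotics}

\emph{Goal.} We evaluate the hook determinant with a small relative error. \emph{Obstacle.} At a lower wall the coefficients oscillate in $a$ and grow in $b$, so absolute bounds do not suffice in the mixed case. \emph{Mechanism.} A continued fraction controls an upper wall, and comparison with \eqref{eq:model} controls a lower wall. \emph{Output.} The three formulas of Theorem~\ref{thm:main} come from a geometric series, from \eqref{eq:gf2}, and from \eqref{eq:cauchy}.

Until Section~\ref{sec:path}, all dimensions have order $N$, $L\to\infty$ and $L=o(N)$. Positive constants $c,C$ may change from line to line. We use the scales
\[
\omega=(L/N)^{1/3},\qquad V=\lfloor N^{1/3}\rfloor,\qquad U=\lfloor L^{7/12}N^{1/3}\rfloor .
\]
They satisfy $1\ll1/\omega\ll V\ll U\ll L/\omega\ll N$.

\subsection{An upper wall}
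Let $x=\mu+d$, where $d=s\sigma$ and $s\asymp L^{2/3}$. Put
\[
\kappa=\nu\sqrt s=\sqrt{d/\alpha}\asymp\omega,\qquad T=d\alpha/\mu\asymp L/\omega .
\]
Then $\kappa T=s^{3/2}$, and $\bF=\exp(-(4/3+o(1))\kappa T)$ by \eqref{eq:marginals}.

\begin{prop}[Upper-wall coefficients]\label{prop:upper}
\leavevmode
\begin{enumerate}
\item[(a)] For $a,b\leq0.8\,T$ one has $\abs{y(a,b)}\leq C\kappa\bF\ee^{(1+o(1))\kappa a}$. For $a,b=O(1/\kappa)$ one has $y(a,b)\sim2\kappa\bF\ee^{\kappa(a-b)}$.
\item[(b)] The measure $\varpi(\mathrm dt)=\phi_p\phi_{p-1}\dd t$ on $J=[x,x+dL^{-1/4}]$ is positive and has mass asymptotic to $2\kappa\bF$. For $t\in J$ there are functions $f_t(h)=1+\kappa+o(\kappa)$, analytic on $\abs h\leq10V$ and real for real $h$, such that for $a,b\leq V$,
\[
y(a,b)=\int_J\frac{f_t(1)\cdots f_t(a)}{f_t(-1)\cdots f_t(-b)}\,\varpi(\mathrm dt)+O\bigl(\kappa\bF\ee^{2\kappa a-cL^{3/4}}\bigr).
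\]
\end{enumerate}
All error terms are uniform.
\end{prop}

\begin{proof}
\textbf{Step 1. Ratios of Laguerre functions.} By \eqref{eq:laguerre}, the quantities $\xi_k=\phi_k(t)/\phi_{k-1}(t)-1$ satisfy $\xi_1=e_0$ and
\begin{equation}\label{eq:riccati}
\xi_{k+1}=e_k+\frac{\beta_k}{\beta_{k+1}}\frac{\xi_k}{1+\xi_k},\qquad
e_k=\frac{t-(2k+r+1)-\beta_k-\beta_{k+1}}{\beta_{k+1}} .
\end{equation}
For $t=x+o(d)$ and complex $\abs h\leq T$, Taylor expansion gives
\[
e_{p+h}=\kappa^2(1-h/T+o(1)),\qquad \beta_{p+h}/\beta_{p+h+1}=1+O(1/N).
\]
The numerator of $e_k$ decreases in $k$ and increases in $t$. Hence $\xi_k>0$ and $\phi_k(t)>0$ for all $t\geq x$ and $k\leq p+0.95\,T$. These $\phi_k$ have all their zeros below $x$, so they are log-concave on $[x,\infty)$.

Let $\abs h\leq0.9\,T$ be an integer and let $x\leq t=x+o(d)$. Follow \eqref{eq:riccati} through a block of steps ending at $p+h$, whose length is $o(T)$ and much larger than $1/\kappa$. On this block the maps in \eqref{eq:riccati} lie between two increasing maps of the form $\xi\mapsto e+\vartheta\xi/(1+\xi)$, with $e\sim\kappa^2(1-h/T)$ and $\vartheta=1+O(1/N)$. Such a map has fixed points $\xi_\pm\sim\pm\sqrt e$. It multiplies $(\xi-\xi_+)/(\xi-\xi_-)$, which is bounded on $[0,\infty)$, by $(1+\xi_-)/(1+\xi_+)\leq1-c\kappa$. This proves the first relation in
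\begin{equation}\label{eq:ratios}
\xi_{p+h}\sim\kappa\sqrt{1-h/T},\qquad
-\frac{\phi'_{p+h}(t)}{\phi_{p+h}(t)}\sim\kappa_*\sqrt{1-h/T},\qquad \kappa_*=\frac{\alpha\kappa}\mu .
\end{equation}
The second follows from the first and \eqref{eq:laguerre}. Note that $\kappa_*d=s^{3/2}\asymp L$.

\textbf{Step 2. Integration above the wall.} Log-concavity gives $\phi_{p+h}(x+v)\leq\phi_{p+h}(x)\ee^{-c\kappa_*v}$ for all $v\geq0$. By dominated convergence,
\[
\int_x^\infty\phi_j\phi_k\sim\frac{\phi_j(x)\phi_k(x)}{2\kappa_*}\qquad\text{for } j,k=p+o(T).
\]
Let $\mathcal K=\sum_{k<p}\phi_k\otimes\phi_k$ on $L^2(x,\infty)$. By \eqref{eq:laguerre}, $(t\sum_{k<p}\phi_k^2)'=-\alpha\phi_p\phi_{p-1}$. Therefore
\[
\Tr\mathcal K=\alpha\int_x^\infty\log(t/x)\,\phi_p\phi_{p-1}\dd t\sim\frac1{2\kappa}\,\frac{\phi_p(x)^2}{2\kappa_*}.
\]
Since $F=\det(I-\mathcal K)$, we have $1-\ee^{-\Tr\mathcal K}\leq\bF\leq\Tr\mathcal K$. As $\bF\to0$, this gives $\bF\sim\Tr\mathcal K$.

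The Neumann series for the inverse Gram matrix shows that $y(a,b)$ is the inner product of $\phi_{p+a}$ and $(I-\mathcal K)^{-1}\phi_{p-1-b}$ in $L^2(x,\infty)$. For $a,b\leq0.8\,T$, the norms of $\phi_{p+a}$ and $\phi_{p-1-b}$ in that space have product at most $C\kappa\bF\ee^{(1+o(1))\kappa a}$. This gives the bound in (a), and also
\begin{equation}\label{eq:neumann}
y(a,b)=\int_x^\infty\phi_{p+a}\phi_{p-1-b}+O(\kappa\bF^2\ee^{2\kappa a}).
\end{equation}
The asymptotic formula in (a) and the mass of $\varpi$ follow.

\textbf{Step 3. Analytic ratios.} The part of the integral in \eqref{eq:neumann} beyond $J$ is within the error allowed in (b). Let $t\in J$, and let $\epsilon_N\to0$ slowly enough. For complex $\abs{k-p}\leq2U$, the map in \eqref{eq:riccati} moves the point $\kappa$ by $o(\kappa^2)$. On the disc $\abs{\xi-\kappa}\leq\epsilon_N\kappa$ its derivative has modulus at most $1-\kappa$. It therefore maps that disc into itself.

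Define $f_t(h)-1$ by applying to $\kappa$ the maps with $k=p+h-U,\dots,p+h-1$, in this order. By \eqref{eq:ratios}, the true $\xi_k$ lie in the same disc. So $f_t(h)=1+\xi_{p+h}+O(\kappa\ee^{-\kappa U})$ at integers $h$. A product of $2V$ factors has relative error $O(\kappa V\ee^{-\kappa U})=O(\ee^{-cL^{11/12}})$. This proves (b).
\end{proof}

\subsection{A lower wall}
Now let $x=\mu-d$, where $d=s\sigma$.

\begin{lem}[Coefficients of the recurrence]\label{lem:wall}
If $s\to\infty$ and $s=o(N^{2/3})$, then
\[
\gamma\sim\frac{d^2}{4\mu}=\frac{\nu s^2}4,\qquad \eta\asymp d,\qquad
\frac{K_\pm}\alpha=1+O\bigl(\sqrt{d/N}\bigr),\qquad \frac\chi\alpha=O(1/d),
\]
and $\log F\sim-s^3/12$.
\end{lem}

\begin{proof}
\textbf{Step 1. The loop equation.} Here expectations are conditional on $\Lambda\leq x$. For $z>x$, put $\mathcal G=\sum_i(z-t_i)^{-1}$. Integrate by parts with the vector field $t_i/(z-t_i)$. The one-point density at the wall is $\partial_x\log F$, so
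\[
\E[z\mathcal G^2+(r-z)\mathcal G+p]=\frac g{z-x}.
\]
For $Z=2z\mathcal G+r-z=p+q-z+2\sum_it_i/(z-t_i)$, this reads
\[
\E Z^2=\Delta(z):=(z-\mu)(z-\mu+4\alpha)+\frac{4gz}{z-x}.
\]
The inequality $\Delta(x+d/2)\geq0$ gives $g\geq(1-o(1))\alpha d^2/(4\mu)$.

\textbf{Step 2. The matching upper bound.} The function $m(z)=\E Z$ is decreasing and convex. The conditioned spectrum is determinantal with a projection kernel. Hence
\[
0\leq\Delta-m^2=\Var Z\leq4\,\E\sum_i\frac{t_i^2}{(z-t_i)^2}\leq2x\abs{m'}.
\]
The convex function $\Delta$ is minimal at $x+v$, where $(2\alpha-d+v)v^2=2gx$. By \eqref{eq:g}, $v=O(N)$. Thus $v^2\asymp g$, and $v\geq cd\gg N^{1/3}$ by Step 1.

On $[x+v/4,x+2v]$ we have $m^2\leq\Delta\leq CNv$ and $\Delta''\geq cN/v$. Convexity of $m$ gives $\abs{m'}\leq C\sqrt{N/v}$ on $I=[x+v/2,x+2v]$. So $m^2=\Delta+o(Nv)$ on $I$. At both ends of $I$, the value of $\Delta$ exceeds its minimum by at least $cNv$. Therefore $m^2$ is not monotone on $I$, and the monotone function $m$ has a zero $z_0\in I$.

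Now $\Delta(z_0)=o(Nv)$, whereas $gz_0/(z_0-x)\asymp Nv$. Hence
\[
4gz_0\sim(z_0-x)(\mu-z_0)(z_0-\mu+4\alpha).
\]
This forces $z_0<\mu$, and then the right side is at most $\alpha d^2$. We conclude that $g\sim\alpha d^2/(4\mu)$.

Equivalently, $-\partial_s\log F\sim s^2/4$ along every admissible sequence. For a fixed large $s_0$, the value of $F$ at $\mu-s_0\sigma$ is bounded below, by the Tracy--Widom limit \cite{EK}. Integrating from $s_0$ gives $\log F\sim-s^3/12$.

\textbf{Step 3. The size of $\eta$.} Since $x-p-q=2\alpha-d$, the identities \eqref{eq:K} give
\begin{equation}\label{eq:sigmaform}
(x\,\partial_x\log\eta)^2=(K_+-K_-)^2=(g/\eta-d)^2+4\alpha(g/\eta-d)+4g+4x\eta .
\end{equation}
Denote the given value of $d$ by $d_0$, and let the wall vary so that $d_0/2\leq d\leq2d_0$. Then $g\asymp d_0^2$ throughout. Put $f=\min(\eta/d_0,d_0/\eta)^{1/2}>0$. By \eqref{eq:sigmaform}, there is a constant $c_1\in(0,1)$ such that $(x\,\partial_x\log\eta)^2\geq cNd_0/f^2$ wherever $f\leq c_1$. At these points $\abs{\partial_xf}\geq c\sqrt{d_0/N}$.

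Suppose that $f\leq c_1$ at the given wall, and move the wall in the direction in which $f$ decreases. Then $f$ reaches zero within distance $C\sqrt{N/d_0}=o(d_0)$, which is impossible. Hence $\eta\asymp d$. Now \eqref{eq:sigmaform} gives $K_+-K_-=O(\sqrt{Nd})$, and \eqref{eq:K} gives $K_++K_-=2\alpha+O(d)$. The bound on $\chi$ follows from its definition.
\end{proof}

For the rest of this subsection, assume that
\begin{equation}\label{eq:regime}
s\asymp L^{1/3},\qquad cL^{1/6}\omega\leq\delta\leq C .
\end{equation}
Lemma~\ref{lem:wall} then gives
\begin{equation}\label{eq:scales}
\gamma\asymp L^{1/3}\omega,\quad \eta\asymp d\asymp L^{1/3}V,\quad
K_\pm/\alpha=1+o(\omega),\quad \gamma/\delta=O(L^{1/6}).
\end{equation}

\begin{prop}[Lower-wall coefficients]\label{prop:lower}
Assume \eqref{eq:regime}. Then
\[
\abs{y(a,b)}\leq C\gamma\,\ee^{C\gamma/\delta+\delta l/8}\qquad\text{for } a,b\leq U,
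\]
and $\mathring y$ obeys the same bound for all $a,b$. If moreover $\gamma=O(\delta)$, then $y(a,b)=\mathring y(a,b)+o(\gamma)$ for $a,b=O(1/\delta)$.
\end{prop}

\begin{proof}
We omit the superscript $\pm$. For $1\leq a\leq U$, the recurrence gives
\begin{align*}
\abs{A_a}&\leq(1+C\omega)\abs{A_{a-1}}+C\gamma(1/a+1/d)\abs{B_{a-1}},\\
\abs{B_a-A_a}&\leq(1+C\omega)\abs{B_{a-1}}+C(a/d)\abs{A_{a-1}}.
\end{align*}
Put $v_a=\sqrt{\gamma/(a+1)}$ and $\mathcal M_a=\abs{A_a}+v_a\abs{B_a}$. Since $\sqrt{\gamma a}/d\asymp\sqrt{a/N}=o(\omega)$,
\[
\mathcal M_a\leq(1+v_a)\bigl(\abs{A_a}+v_a\abs{B_a-A_a}\bigr)\leq\exp\bigl(C\omega+C\sqrt{\gamma/a}\bigr)\mathcal M_{a-1}.
\]
Iteration bounds $A_a$. Summing the inequality for $B_a-A_a$, with $1/d=o(\omega)$, then bounds $B_a$. The result is
\[
\abs{A_a}+\frac{\abs{B_a}}{a+1}\leq C\exp\bigl(C\omega a+C\sqrt{\gamma(a+1)}\bigr).
\]
Insert this in \eqref{eq:cd}, and use $\omega=o(\delta)$ and $C\sqrt{\gamma l}\leq C'\gamma/\delta+\delta l/16$. This proves the bound for $y$. The same argument applies to \eqref{eq:model} for every $a$.

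Now let $\gamma=O(\delta)$ and $a=O(1/\delta)$. Then $A_a=O(1)$ and $B_a=O(a+1)$, so \eqref{eq:rec} becomes
\[
A_a=A_{a-1}\mp\gamma B_{a-1}/a+o(\delta),\qquad B_a=B_{a-1}+A_a+o(1).
\]
Let $D_a=\max_{j\leq a}\abs{A_j-\mathring A_j}$. The second relation gives $\abs{B_a-\mathring B_a}\leq(a+1)(D_a+o(1))$. The first then gives $D_a\leq(1+\gamma)D_{a-1}+o(\delta)$. Hence $D_a=o(1)$, and \eqref{eq:cd} completes the proof.
\end{proof}

At the mixed threshold $\gamma/\delta$ diverges, so this pointwise comparison is not available. The next statement replaces it. Its proof is in Appendix~\ref{app:sums}.

\begin{prop}[Oscillating hook sums]\label{prop:sums}
Assume \eqref{eq:regime}. Let $w^\pm$ be analytic on $\abs h\leq10V$, with $w^\pm(0)=1$ and $\sup\abs{w^\pm-1}=o(\omega)$. Put $w_a^\pm=w^\pm(1)\cdots w^\pm(a)$. Then, uniformly for $0\leq z_\pm\leq\ee^{-\delta/2}$,
\[
\sum_{a,b\leq V}w_a^+w_b^-\,y(a,b)\,z_+^az_-^b\sim\frac{1-\mathcal H(z_+)/\mathcal H(z_-)}{z_+-z_-},
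\]
where the right side is extended to $z_+=z_-$ by continuity.
\end{prop}

\subsection{The three thresholds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In Steps 1--3 we prove the three asymptotic formulas for any noise parameter $\theta$ bounded away from zero. By \eqref{eq:delta},
\begin{equation}\label{eq:weights}
\rho_{(a|b)}=\ee^{-(1+o(1))\delta l}\qquad\text{for } a,b=o(N).
\end{equation}

\textbf{Step 1. Two upper tails.} Passing to subsequences, we may assume that $\delta\to0$ or $\delta\geq c$. In the first case $p_1\sim p_2$ and $q_1\sim q_2$, so $\nu_1\sim\nu_2$. In the second case $\kappa_i=o(\delta)$ and $s_i=o(\tau^2)$. Put $k=\kappa_1+\kappa_2$. In both cases the hypothesis gives $\liminf\delta/k>1$. Choose a fixed $\epsilon>0$ so small that
\[
\delta_i:=(1-\epsilon)\delta\kappa_i/k\geq(1+\epsilon)\kappa_i .
\]
We apply Lemma~\ref{lem:det} with $W=\lfloor\omega N\rfloor$. Put $\mathcal Z=\bF_1\bF_2\,\omega^2/\delta^2$. Since $\delta W\gg L\delta/\omega$, the truncation error is $o(\mathcal Z)$.

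By Proposition~\ref{prop:upper}(a), the terms with $a,b\leq0.8\,T_i$ contribute at most $C\bF_i^2\omega^2/\delta^2$ to $\sum\ee^{-2\delta_il}y_i(a,b)^2$. By \eqref{eq:parseval} and \eqref{eq:giambelli}, the other terms contribute at most
\[
\ee^{-1.6\,\delta_iT_i}\,\bF_i/F_i\leq\bF_i^2\,\ee^{-\delta_iT_i/5}.
\]
This is smaller, because $\delta_iT_i\asymp L\delta/\omega$. Hence $Q=O(\mathcal Z)=o(1)$.

By \eqref{eq:weights} and Cauchy--Schwarz, the hooks with $l>C_1/\delta$ contribute at most $\ee^{-\epsilon C_1/2}Q$ to $\cS$. For the other hooks we use the asymptotic formula of Proposition~\ref{prop:upper}(a). Letting $N\to\infty$ and then $C_1\to\infty$, we find
\[
\frac{\cS}{\bF_1\bF_2}\sim4\kappa_1\kappa_2\sum_{a,b\geq0}\rho^l\ee^{k(a-b)}
=\frac{\kappa_1\kappa_2}{\sinh^2(\delta/2)-\sinh^2(k/2)}.
\]
Here we used that the series has order $\omega^2/\delta^2$ and that its terms with $l>C_1/\delta$ are also negligible. Substitute $\kappa_i=\nu_i\sqrt{s_i}$ and use \eqref{eq:delta} and \eqref{eq:threeR}. In both cases this gives the formula in (i).

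\textbf{Step 2. One tail of each kind.} Write $\kappa=\kappa_1$ and $\gamma=\gamma_2$. The hypothesis on $\tau$ gives \eqref{eq:regime}. Put
\[
\Theta=\frac{2\kappa\gamma\rho}{(1-\rho)^2}\sim\frac{\sqrt{s_1}\,s_2^2}{2\tau^2}.
\]
Then $\Theta\asymp\kappa\gamma/\delta^2$ and $\Theta=O(1)$. Apply Lemma~\ref{lem:det} with $W=U$ and $\delta_1=\delta_2=\delta/3$. Since $\delta U\asymp\tau L^{7/12}\gg L$, the truncation error is
\begin{equation}\label{eq:trunc}
O(\ee^{CL-\delta U/2})=O\bigl(\ee^{-c\tau L^{7/12}}\bigr),
\end{equation}
which is $o(\bF_1\Theta)$. For $a,b\leq U$, Propositions~\ref{prop:upper} and~\ref{prop:lower} give
\[
\abs{y_1(a,b)}\leq C\kappa\bF_1\ee^{\delta l/8},\qquad
\abs{y_2(a,b)}\leq C\gamma\,\ee^{CL^{1/6}+\delta l/8}.
\]
So $Q\leq C\bF_1\Theta\ee^{CL^{1/6}}$. As $\bF_1\leq\ee^{-cL}$, we have $Q^2=o(\bF_1\Theta)$. Since $\delta V\geq cL^{1/2}$, the hooks with $\max(a,b)>V$ contribute $O(\bF_1\Theta\ee^{CL^{1/6}-cL^{1/2}})$. The error term of Proposition~\ref{prop:upper}(b) contributes $O(\bF_1\Theta\ee^{CL^{1/6}-cL^{3/4}})$. Therefore
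\[
\cS=\rho\int_J\sum_{a,b\leq V}w_a^+w_b^-\,y_2(a,b)\,z_+^az_-^b\;\varpi(\mathrm dt)+o(\bF_1\Theta),
\]
where
\[
z_\pm=\rho f_t(0)^{\pm1},\qquad
w^\pm(h)=\frac{\varrho(\pm h)}{\rho}\Bigl(\frac{f_t(\pm h)}{f_t(0)}\Bigr)^{\pm1}=1+o(\omega).
\]
Proposition~\ref{prop:sums} applies uniformly in $t$. Since $\kappa=o(\delta)$,
\[
z_+-z_-\sim2\kappa\rho,\qquad
\log\frac{\mathcal H(z_+)}{\mathcal H(z_-)}=-\frac{\gamma(z_+-z_-)}{(1-z_+)(1-z_-)}\sim-\Theta .
\]
The mass of $\varpi$ is asymptotic to $2\kappa\bF_1$, so $\cS\sim\bF_1(1-\ee^{-\Theta})$. By \eqref{eq:threeR}, $1-R\sim1-\ee^{-\Theta}$. As $\Theta$ is bounded, $\log R\sim-\Theta$.

\textbf{Step 3. Two lower tails.} Now $\gamma_i=O(\delta)$, and \eqref{eq:regime} holds at both walls. Put
\[
\Theta=\frac{\gamma_1\gamma_2\rho}{(1-\rho)^2}\sim\frac{s_1^2s_2^2}{16\tau^2}.
\]
Then $\Theta\asymp\gamma_1\gamma_2/\delta^2=O(1)$. Take $W=U$ again. The truncation error \eqref{eq:trunc} is $o(\Theta)$.

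Extend $\mathsf m_i$ by zeros. By Proposition~\ref{prop:lower} and \eqref{eq:weights}, the entries of $\mathsf m_i$ and $\mathring{\mathsf m}_i$ are $O(\gamma_i\ee^{-\delta l/4})$, and they differ by $o(\gamma_i)$ when $l=O(1/\delta)$. Thus
\[
\norm{\mathring{\mathsf m}_i}_\HS=O(\gamma_i/\delta),\qquad
\norm{\mathsf m_i-\mathring{\mathsf m}_i}_\HS=o(\gamma_i/\delta).
\]
It follows that $\mathsf m_1\mathsf m_2^{\mathsf T}-\mathring{\mathsf m}_1\mathring{\mathsf m}_2^{\mathsf T}$ has trace norm $o(\Theta)$. The Fredholm determinant is Lipschitz on trace-norm bounded sets \cite[Theorem 3.4]{Sim}. By \eqref{eq:cauchy}, $R=\ee^\Theta+o(\Theta)$, and so $\log R\sim\Theta$.

\textbf{Step 4. Subcritical separations.} Assume the second hypothesis of (i), (ii) or (iii), with $\theta=1$. Fix $\epsilon>0$, and let $\tau_*$ be
\[
(1+\epsilon)(\sqrt{s_1}+\sqrt{s_2}),\qquad \epsilon L^{1/2},\qquad \epsilon L^{2/3},
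\]
respectively. For large $N$ we have $\tau<\tau_*$. Decrease $\theta$ until $\tau=\tau_*$. The restrictions on $L$ give $\tau_*=O(N^{1/3})$, so this $\theta$ is bounded away from zero and Steps 1--3 apply. By \eqref{eq:royen}, the original ratio satisfies
\[
\liminf R\geq\frac{c}{(1+\epsilon)^2-1},\qquad
\limsup R\leq\ee^{-c/\epsilon^2},\qquad
\liminf R\geq\ee^{c/\epsilon^2},
\]
respectively, with $c$ independent of $\epsilon$. Let $\epsilon\downarrow0$.

For the last assertion of the theorem, pass to subsequences on which $\tau/L^e$, and in case (i) also $\tau/(\sqrt{s_1}+\sqrt{s_2})$, converge in $[0,\infty]$.
\end{proof}

\subsection{Nested paths and grid counts}\label{sec:path}

\begin{proof}[Proof of Corollary~\ref{cor:path}]
Passing to subsequences, we may assume that $m\leq4n$ or $m\geq4n$. In the first case \eqref{eq:path} gives $\sqrt{mM_m}-\sqrt{nM_n}\asymp m-n$, and hence $\tau\asymp(m-n)n^{-2/3}$. Theorem~\ref{thm:main} with $N=n$ and $L=\log n$ gives all the assertions.

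In the second case we must show that $R\to1$. For contents $h\leq m$ we have $\varrho(h)^2\leq(n+h)/(m+h)\leq5/8$. Thus $\rho_\lambda\leq\theta_0^{\min(\abs\lambda,m)}$ with $\theta_0=4/5$. Write $H_j$ for the event at level $j\in\{n,m\}$. Proposition~\ref{prop:expansion} and Cauchy--Schwarz give $\abs{R-1}^2\leq\mathcal E_n\mathcal E_m$, where by \eqref{eq:parseval}
\[
\mathcal E_j:=\sum_{\lambda\neq\emptyset}\theta_0^{\min(\abs\lambda,j)}\E[S_\lambda\mid H_j]^2
\leq\sum_{\lambda\neq\emptyset}\theta_0^{\abs\lambda}\E[S_\lambda\mid H_j]^2+\frac{\theta_0^j}{\Prob(H_j)} .
\]
The last term tends to zero by \eqref{eq:marginals}. The sum before it equals $R-1$ for the pair $X_1=X_2=X^{(j)}$ with noise $\theta_0$ and the event $H_j$ on both sides. That pair has $\tau\asymp j^{1/3}$, so the sum tends to zero by Step 1 or Step 3 above.
\end{proof}

The second-moment bound for grid counts in \cite{Y1} can now be replaced by an approximation of the whole law.

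\begin{cor}[Poisson counts on separated grids]\label{cor:poisson}
In the setting of Corollary~\ref{cor:path}, fix one sign $\mathfrak s$. Put $e=1/3$ for $+$ and $e=2/3$ for $-$. There are constants $C_1,C_2$ such that the following holds for large $N$. Let $\mathcal T\subset[N,2N]$ be a nonempty set of integers with gaps at least $C_1N^{2/3}(\log N)^e$, and let $Y=\sum_{j\in\mathcal T}\ind_{H_j^{\mathfrak s}}$. Then
\[
\Bigl\lvert\frac{\Var Y}{\E Y}-1\Bigr\rvert+d_{\mathrm{TV}}\bigl(Y,\operatorname{Poisson}(\E Y)\bigr)\leq C_2\max_{j\in\mathcal T}\Prob(H_j^{\mathfrak s}).
\]
\end{cor}

\begin{proof}
Let $I_j$ be the indicators, $u_j$ their means, and $u=\max u_j$. If $C_1$ is large, Theorem~\ref{thm:main} gives $0\leq R-1\leq C/k^2$ for $k$th neighbors in $\mathcal T$. Hence
\[
\Sigma:=\sum_ju_j^2+\sum_{i\neq j}\Cov(I_i,I_j)\leq Cu\,\E Y .
\]
Since $\abs{\Var Y-\E Y}\leq\Sigma$, this bounds the first term.

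Join the rectangles by a path from shape $1\times1$ that adds one row or column at a time. The joint density of all spectra on this path is a product of one-variable weights, interlacing indicators, and the Vandermonde determinant of the last spectrum \cite[proof of Theorem 2.5]{Y1}. The functions $\ind_{\{t>t'\}}$ and $(t-t')_+$ are log-supermodular. So the density is log-supermodular, and the eigenvalues are associated \cite{KR}. The $I_j$ are monotone in the same direction, so they are associated too.

We finish with the Stein--Chen argument \cite{BHJ}. For each set of integers, the difference between its probabilities under the two laws equals $\E[(\E Y)f(Y+1)-Yf(Y)]$, for a function $f$ whose increments are at most $1/\E Y$ in absolute value. With $Y_j=Y-I_j$, this expression equals
\[
\sum_ju_j\E[f(Y+1)-f(Y_j+1)]-\sum_j\Cov(I_j,f(Y_j+1)).
\]
Both functions $k\mapsto k/\E Y\pm f(k+1)$ are nondecreasing. Association therefore bounds the display in absolute value by $\Sigma/\E Y$.
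\end{proof}

\appendix

\section{Ladder algebra at a wall}\label{app:ladder}

\begin{proof}[Proof of Proposition~\ref{prop:recurrence}]
On finite combinations of the $\phi_k$, define
\begin{gather*}
\mathcal N=-\partial_t\,t\,\partial_t+\frac t4+\frac{r^2}{4t}-\frac{r+1}2,\qquad
\mathcal D=t\partial_t+\frac12,\\
\mathcal J_\pm=\frac{t-r-1}2-\mathcal N\mp\mathcal D .
\end{gather*}
The Laguerre differential equation and \eqref{eq:laguerre} give $\mathcal N\phi_k=k\phi_k$, $\mathcal J_+\phi_k=\beta_{k+1}\phi_{k+1}$ and $\mathcal J_-\phi_k=\beta_k\phi_{k-1}$. Put $\{f_1,f_2\}=x(f_1f_2'-f_1'f_2)(x)$. Integration by parts produces no term at zero and gives
\begin{align}
\ip{\mathcal Nf_1}{f_2}-\ip{f_1}{\mathcal Nf_2}&=\{f_1,f_2\},\label{eq:ibpN}\\
\ip{\mathcal Df_1}{f_2}+\ip{f_1}{\mathcal Df_2}&=xf_1(x)f_2(x),\label{eq:ibpD}\\
\ip{\mathcal J_-f_1}{f_2}-\ip{f_1}{\mathcal J_+f_2}&=xf_1(x)f_2(x)-\{f_1,f_2\}.\label{eq:ibpJ}
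\end{align}
We use repeatedly that $\mathcal N$ preserves $\mathcal P$, that $\psi_j\perp\mathcal P$, and that the $\phi_k$-coefficient of $f\in\mathcal P$ is $\ip f{\phi_k^*}$.

\textbf{Step 1. Brackets.} Let $j=p+a$ and $k=p-1-b$. By \eqref{eq:ibpN}, $\{\psi_j,\phi_k^*\}=-(a+b+1)y(a,b)$. In particular,
\[
\{\Psi,\Phi\}=-\gamma,\qquad \{\psi_j,\Phi\}=-\gamma B_a^+,\qquad \{\Psi,\phi_k^*\}=-\gamma B_b^- .
\]
The functions $\psi_j-A_a^+\Psi$ and $\phi_k^*-A_b^-\Phi$ vanish at $x$, so their bracket is zero. Expanding it gives \eqref{eq:cd}. If $f_1(x)=0$, then $\{f_1,f_2\}/f_2(x)$ does not depend on $f_2$. This fact and \eqref{eq:ibpN} give
\begin{equation}\label{eq:brackets}
\begin{aligned}
a\ip{\phi_j}{\Psi}&=\{\psi_j,\Psi\}=-\gamma(B_a^+-A_a^+)\Psi(x)/\Phi(x),\\
b\ip{\phi_k^*}{\Phi}&=\{\phi_k^*,\Phi\}=\gamma(B_b^--A_b^-)\Phi(x)/\Psi(x).
\end{aligned}
\end{equation}

\textbf{Step 2. The coefficient identities.} For the pair $(\Psi,\Phi)$, equation \eqref{eq:ibpJ} reads $\alpha-\alpha\norm\Phi^2\norm\Psi^2=x\eta/\alpha+\gamma$. This is the formula for $K_+K_-$.

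Let $\mathsf K\in\mathcal P$ represent evaluation at $x$. Jacobi's formula gives $x\mathsf K(x)=g$. Since $(\mathcal D+t/2)\phi_k=\beta_k\phi_{k-1}+\frac12(2k+r+1)\phi_k$, we have
\begin{align*}
(\mathcal D+t/2)\Psi&=\tfrac12(p+q+1)\Psi+x\Psi(x)\mathsf K+\alpha\norm\Psi^2\Phi,\\
(\mathcal D-t/2)\Phi&=-\tfrac12(p+q-1)\Phi+x\Phi(x)\mathsf K-\alpha\norm\Phi^2\Psi .
\end{align*}
Indeed, in each line the two sides have the same $\phi_p$-coefficient, and by \eqref{eq:ibpD} they have the same inner products with $\mathcal P$. Evaluation at $x$ gives
\[
\frac{x\Psi'(x)}{\Psi(x)}=\frac{p+q-x}2+g+K_-,\qquad
\frac{x\Phi'(x)}{\Phi(x)}=\frac{x-p-q}2+g-K_+ .
\]
The difference of the left sides is $-\{\Psi,\Phi\}/(\Phi(x)\Psi(x))=g/\eta$. This gives $K_++K_-$. Differentiating the orthogonality relations with respect to the wall gives $\partial_x\Psi=-\Psi(x)\mathsf K$ and $\partial_x\Phi=-\Phi(x)\mathsf K$ at fixed $t$. So the sum of the left sides is $x\,\partial_x\log\eta+2g$. This gives $K_--K_+$.

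\textbf{Step 3. The recurrence.} Let $1\leq a<p$, $j=p+a$ and $k=p-1-a$. For the following four pairs, the left side of \eqref{eq:ibpJ} is
\begin{alignat*}{2}
&(\psi_j,\Phi):&\qquad&-\beta_j\,y(a-1,0)-\alpha\norm\Phi^2\ip{\phi_j}\Psi,\\
&(\Psi,\phi_k^*):&&\phantom{-}\beta_{k+1}\,y(0,a-1)-\alpha\norm\Psi^2\ip{\phi_k^*}\Phi,\\
&(\Psi,\psi_{j-1}):&&-\beta_j\ip{\phi_j}\Psi-\alpha\norm\Psi^2y(a-1,0),\\
&(\phi^*_{k+1},\Phi):&&-\beta_{k+1}\ip{\phi_k^*}\Phi+\alpha\norm\Phi^2y(0,a-1).
\end{alignat*}
Substitute the formulas of Step 1 on both sides. The last two pairs give the second line of \eqref{eq:rec}. The first two give
\[
\beta_{p\pm a}B^\pm_{a-1}=(K_\pm\mp a)(B_a^\pm-A_a^\pm)\mp a\chi A_a^\pm .
\]
Eliminate $B_a^\pm-A_a^\pm$ between these relations. By \eqref{eq:K},
\[
(K_+\mp a)(K_-\mp a)-\beta_{p\pm a}^2=-\chi g(1\pm a/\eta),
\]
and the first line of \eqref{eq:rec} follows.
\end{proof}

\section{Evaluation of the oscillating sums}\label{app:sums}

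\begin{proof}[Proof of Proposition~\ref{prop:sums}]
It is enough to prove that, uniformly for $0\leq z\leq\ee^{-\delta/2}$,
\begin{equation}\label{eq:single}
\sum_{a\leq V}w_a^\pm A_a^\pm z^a\sim\frac{\mathcal H(z)^{\pm1}}{1-z},\qquad
\sum_{a\leq V}w_a^\pm B_a^\pm z^a\sim\frac{\mathcal H(z)^{\pm1}}{(1-z)^2}.
\end{equation}
Indeed, by \eqref{eq:cd} the sum $\sum l\,w_a^+w_b^-y(a,b)z_+^az_-^b$ splits into three products. The main term of each is at most the right side of \eqref{eq:gf1}, because $1-z_+z_-\geq1-z_\pm$. So this sum is asymptotic to that positive right side. Replace $z_\pm$ by $uz_\pm$ and integrate over $0\leq u\leq1$. By \eqref{eq:gf2}, this gives the proposition.

Fix a sign and omit it. Put $\gamma_*=\pm\gamma$, $\mathsf A_a=w_aA_a$, $\mathsf B_a=w_aB_a$, and $D=1+8/\delta\asymp1/\delta$. By \eqref{eq:regime} and \eqref{eq:scales},
\begin{equation}\label{eq:small}
\omega D=O(L^{-1/6}),\quad \gamma D=O(L^{1/6}),\quad
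\gamma D^2=O(VL^{-1/3}),\quad V/D\geq cL^{1/2}.
\end{equation}

\textbf{Step 1. A perturbed model.} The function $\widetilde w(h)=w(h)\alpha/\beta_{p\pm h}$ satisfies the same hypotheses as $w$. For $0\leq a<V$, the recurrence \eqref{eq:rec} reads
\begin{equation}\label{eq:perturbed}
\begin{aligned}
\mathsf A_{a+1}-\mathsf A_a+\frac{\gamma_*\mathsf B_a}{a+1}&=\mathsf F_a:=m_1(a)\mathsf A_a+m_2(a)\mathsf B_a,\\
\mathsf B_{a+1}-\mathsf B_a-\mathsf A_{a+1}&=\mathsf G_a:=m_3(a)\mathsf B_a+(a+1)m_4(a)\mathsf A_a .
\end{aligned}
\end{equation}
With $h=a+1$, the coefficients are
\begin{alignat*}{2}
m_1&=\widetilde w(h)\frac{K_\pm\mp h}\alpha-1,&\qquad m_2&=-\gamma_*\frac{\widetilde w(h)-1}h-\frac{\gamma\widetilde w(h)}\eta,\\
m_3&=\widetilde w(h)\frac{K_\mp\mp h}\alpha-1,&\qquad m_4&=\pm\widetilde w(h)\frac\chi\alpha .
\end{alignat*}
They are analytic on $\abs a\leq8V$. By Lemma~\ref{lem:wall} and the Schwarz lemma, they satisfy there
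\begin{equation}\label{eq:mbounds}
m_1,m_3=o(\omega),\qquad m_2=O(\gamma/V),\qquad m_4=O(L^{-1/3}/V).
\end{equation}

\textbf{Step 2. A norm adapted to the model.} Put $\zeta=z/(1-z)$, so that $1+\zeta=1/(1-z)$ and $\partial_z=(1+\zeta)^2\partial_\zeta$. For a sequence $f=(f_0,\dots,f_V)$ and $i\in\{1,2\}$, define $\mathsf T_if\in\C[\zeta]/(\zeta^{V+1})$ by
\[
\sum_{a\leq V}f_az^a\equiv\ee^{-\gamma_*\zeta}(1+\zeta)^i\,(\mathsf T_if)(\zeta)\pmod{z^{V+1}}.
\]
In this appendix we use the norm
\[
\Bigl\lVert\sum_{n\leq V}c_n\zeta^n\Bigr\rVert=\sum_{n\leq V}\abs{c_n}\Omega_n,\qquad
\Omega_n=\prod_{j=1}^n\min(D,V/j).
\]
Multiplication by $\zeta$ and integration from zero have norm at most $D$. The maps $\zeta^n\mapsto n\zeta^n$ and $\zeta^n\mapsto(n+1)\zeta^{n+1}$ have norm at most $V$.

Under $\mathsf T_i$, multiplication of $f_a$ by $a$ becomes
\[
\zeta^n\longmapsto n\zeta^n+(n+i-\gamma_*)\zeta^{n+1}-\gamma_*\zeta^{n+2}.
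\]
By \eqref{eq:small}, its norm is at most $4V$. By Cauchy's estimates, multiplication by a function $m(a)$ analytic on $\abs a\leq8V$ therefore has norm at most $2\sup\abs m$. We also have
\[
\mathsf T_1f=(1+\zeta)\mathsf T_2f,\qquad
\mathsf T_2((a+1)f)=(1+\zeta\partial_\zeta-\gamma_*\zeta)\mathsf T_1f .
\]
The second identity gives $\norm{\zeta\,\mathsf T_2((a+1)f)}\leq2V\norm{\mathsf T_1f}$.

Put $\mathbf A=\mathsf T_1\mathsf A$, $\mathbf B=\mathsf T_2\mathsf B$, $\mathbf F=\zeta\mathsf T_1\mathsf F$ and $\mathbf G=\zeta\mathsf T_2\mathsf G$. Write $\abs{m_k}$ for the supremum on $\abs a\leq8V$. The preceding bounds, with \eqref{eq:small} and \eqref{eq:mbounds}, give
\begin{equation}\label{eq:FG}
\begin{aligned}
\norm{\mathbf F}+\norm{\mathbf G}&\leq C\bigl(D\abs{m_1}+D^2\abs{m_2}+D\abs{m_3}+V\abs{m_4}\bigr)(\norm{\mathbf A}+\norm{\mathbf B})\\
&=o(L^{-1/6})(\norm{\mathbf A}+\norm{\mathbf B}).
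\end{aligned}
\end{equation}
Let hats denote generating functions in $z$. Then \eqref{eq:perturbed} and $\mathsf A_0=\mathsf B_0=1$ give
\[
\partial_z\bigl[(1-z)\widehat{\mathsf A}-z\widehat{\mathsf F}\bigr]=-\gamma_*\widehat{\mathsf B},\qquad
(1-z)\widehat{\mathsf B}=\widehat{\mathsf A}+z\widehat{\mathsf G},
\]
modulo $z^V$ and $z^{V+1}$, respectively. These become $(\partial_\zeta-\gamma_*)(\mathbf A-\mathbf F)=-\gamma_*\mathbf B$ and $\mathbf B=\mathbf A+\mathbf G$. Hence
\[
\mathbf A=1+\mathbf F-\gamma_*\int_0^\zeta(\mathbf F+\mathbf G),\qquad \mathbf B=\mathbf A+\mathbf G .
\]
Since $\gamma D=O(L^{1/6})$, it follows from \eqref{eq:FG} that
\begin{equation}\label{eq:close}
\norm{\mathbf A-1}+\norm{\mathbf B-1}=o(1).
\end{equation}

\textbf{Step 3. Evaluation at a point.} Let $e_n(a)$ be the coefficient of $z^a$ in $\ee^{-\gamma_*\zeta}(1+\zeta)^i\zeta^n$. Then
\[
\abs{e_n(a)}\leq\bar e_n(a):=[z^a]\,\ee^{\gamma\zeta}(1+\zeta)^i\zeta^n=\sum_{k\geq0}\frac{\gamma^k}{k!}\binom{a+i-1}{n+k+i-1}.
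\]
Now fix $0\leq z\leq\ee^{-\delta/2}$ and put $z_1=z\ee^{\delta/4}\leq\sqrt z$. Then $1-z_1\geq(1-z)/2$ and $z_1/(1-z_1)\leq D/2$. Therefore
\begin{equation}\label{eq:majorant}
\sum_{a\geq0}\bar e_n(a)z_1^a\leq4\ee^{\gamma D}(1+\zeta)^i(D/2)^n .
\end{equation}
Put $n_0=\lfloor V/D\rfloor\geq cL^{1/2}$. We claim that, for $0\leq n\leq V$,
\begin{equation}\label{eq:evaluation}
\sum_{a\leq V}e_n(a)z^a=\ee^{-\gamma_*\zeta}(1+\zeta)^i\bigl(\zeta^n\ind_{\{n\leq n_0\}}+O(\Omega_n\ee^{-cL^{1/2}})\bigr).
\end{equation}
If $n\leq n_0$, then $\Omega_n=D^n$, and the omitted terms $a>V$ are bounded by $\ee^{-\delta V/4}$ times \eqref{eq:majorant}. If $n>n_0$, we use the inequality $\bar e_n(a)\leq(V/n)\bar e_{n-1}(a)$ for $a\leq V$, which follows from the binomial formula. It gives $\bar e_n(a)\leq\Omega_nD^{-n_0}\bar e_{n_0}(a)$, and \eqref{eq:majorant} at $n_0$ then supplies a factor $2^{-n_0}$. In both cases the remaining factor $\ee^{2\gamma D}=\ee^{O(L^{1/6})}$ is absorbed. This proves \eqref{eq:evaluation}.

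Finally, $\zeta^n\leq\Omega_n$ for $n\leq n_0$. Sum \eqref{eq:evaluation} against the coefficients of $\mathbf A$ with $i=1$, and against those of $\mathbf B$ with $i=2$. By \eqref{eq:close}, this gives \eqref{eq:single}.
\end{proof}

\end{document}
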